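\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\inc}{^{\mathrm{in}}}
\newcommand{\out}{^{\mathrm{out}}}
\DeclareMathOperator{\per}{per}

\title{Shortest Paths in Graphs of Convex Sets\\ with Logarithmically Many Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

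\begin{document}
\maketitle

\begin{abstract}
In a graph of convex sets, a shortest path is found by choosing both a sequence of vertices and a point in the convex set of each of them.
Marcucci, Umenberger, Parrilo, and Tedrake formulated this problem as a mixed-integer convex program with one binary variable per edge.
We show that their program stays correct if integrality is imposed only on $O(\log F)$ linear functions of these variables, where $F$ is the number of binary solutions of its flow constraints.
No continuous variable is added, and the feasible set and the convex relaxation are unchanged.
For every directed graph, this number is within a constant factor of the minimum over all formulations with the same feasible flows.
For acyclic graphs, $F$ is the number of paths, and we need at most $1.45\log_2F$ variables, all binary.
The precise bound is given by the Fibonacci numbers and is sharp.
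\end{abstract}

\noindent\textbf{Key words.} Graphs of convex sets, mixed-integer convex programming, logarithmic formulation, network flow, permanent.

\smallskip
\noindent\textbf{MSC codes.} 90C11, 90C25, 90C35, 90C57.

\section{Introduction}

The Shortest-Path Problem (SPP) in a Graph of Convex Sets (GCS) couples a discrete choice, a path in a directed graph, with a continuous one, the positions of the vertices on this path.
It was introduced by Marcucci, Umenberger, Parrilo, and Tedrake~\cite{gcs}, and is now a common model in motion planning and hybrid control.
The main theorem of~\cite{gcs} states that this NP-hard problem is equivalent to a compact Mixed-Integer Convex Program (MICP), in which every edge carries a binary flow.

These binary variables can be far more numerous than the decisions they describe.
A $k\times k$ grid with edges pointing right and up has about $2k^2$ edges, but fewer than $4^k$ paths between opposite corners.
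The graph used in~\cite{gcs} for minimum-time control has about as many edges as paths, so there the excess is exponential.
In this paper we determine how much integrality the MICP needs, for each graph and up to an absolute constant.

\subsection{Contributions}

All logarithms are in base two unless written $\ln$.
We let $\cP$ be the set of source-target paths, and $F$ the number of binary flows allowed by the MICP of~\cite{gcs}.

\subsubsection*{Formulation for acyclic graphs (Section~\ref{sec:acyclic})}
We replace the binary flows with $d$ binary variables, each a sum of flows, where the $(d+2)$th Fibonacci number is at most $|\cP|$.
In particular, $d\le1.45\log|\cP|$.
The construction is deterministic and takes one pass over the graph.

\subsubsection*{Formulation for all graphs (Section~\ref{sec:cyclic})}
For an arbitrary directed graph, we show that $O(\log F)$ signed sums of flows suffice, and we find them in randomized polynomial time.
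The two constructions give our main result, Theorem~\ref{th:main}, which reaches the conclusion of~\cite[Theorem~5.7]{gcs} from these few integrality constraints.

\subsubsection*{Lower bounds (Sections~\ref{sec:lower} and~\ref{sec:alternative})}
On every graph, $\log F$ integer variables are needed to describe the same flows.
Almost $\log|\cP|$ are needed even if we only ask for the correct optimal value.
We also prove that the Fibonacci bound is sharp for linear functions of the flows, that these functions cannot always be binary when the graph has cycles, and that replacing $F$ with $|\cP|$ on all graphs is NP-hard.

\subsection{Related formulation techniques}

\subsubsection*{Formulations for graphs of convex sets}
The method of~\cite{gcs} has been extended to general graph problems in~\cite{unified}, with one binary variable for each vertex and each edge.
The continuous part of our MICP is taken from~\cite{gcs} without modification.

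\subsubsection*{Logarithmic formulations}
A choice among $k$ alternatives can be modeled with $\lceil\log k\rceil$ binary variables.
Vielma and Nemhauser~\cite{vn} developed this idea for structured disjunctions, Huchette and Vielma~\cite{hv} used general integer codes, and Kurtz and Lin~\cite{kl} applied it to temporal-logic planning.
These are the techniques closest to ours.
Used vertex by vertex, they pay for every branching in the graph, however few paths there are.
The standard lower bound for such formulations is the midpoint lemma of Lubin, Vielma, and Zadik~\cite{lvz}.

\subsubsection*{Integrality of linear functions}
Bader et al.~\cite{bader} and Paat et al.~\cite{paat} replace the integrality of a vector with that of a few linear functions of it.
Their aim is to preserve the integer hull, which is enough for a linear objective.
Our flow polytope is already integral, but the cost is a nonlinear convex function of the flows.
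We therefore exclude every fractional point, extreme or not.

\subsubsection*{Path numbering and group testing}
Our acyclic construction is a carry-free variant of the path numbering of Ball and Larus~\cite{bl}.
The general one borrows from two-stage group testing~\cite{dgv} the idea of first narrowing the support of a vector down to a short list.
It also relies on a lower bound for the permanent~\cite{gs,schrijver}, and on standard arguments about random matrices modulo primes~\cite{np,odlyzko}.

\section{Problem statement}
\label{sec:statement}

Let $G:=(\cV,\cE)$ be a directed graph without loops, with source $s$ and target $t\ne s$.
The edges entering and leaving $v$ form the sets $\cE_v\inc$ and $\cE_v\out$.
We assume that $\cE_s\inc=\cE_t\out=\emptyset$, and that the set $\cP$ of $s$-$t$ paths is nonempty.
Paths and cycles are directed and do not repeat vertices.
A path $p$ has edge set $\cE_p$ and incidence vector $y^p\in\{0,1\}^\cE$.

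Each vertex has a nonempty compact convex set $\cX_v\subset\R^n$, and each edge a proper closed convex length $\ell_e:\R^{2n}\to\R_{\ge0}\cup\{\infty\}$.
The SPP in GCS is
\begin{equation}
\label{eq:spp}
\text{minimize}\ \sum_{e=(u,v)\in\cE_p}\ell_e(x_u,x_v)
\quad\text{subject to}\quad p\in\cP,\quad x_v\in\cX_v\ \ \forall v\in p.
\end{equation}

The \emph{flow polytope} $\cY$ consists of the vectors $y\in\R^\cE_{\ge0}$ such that
\[
\sum_{e\in\cE_s\out}y_e=\sum_{e\in\cE_t\inc}y_e=1,\qquad
\sum_{e\in\cE_v\inc}y_e=\sum_{e\in\cE_v\out}y_e\le1\quad\forall v\ne s,t.
\]
We define $\cF:=\cY\cap\{0,1\}^\cE$ and $F:=|\cF|$.
An element of $\cF$ is a vertex-disjoint union of one $s$-$t$ path and some cycles.
Thus $F=|\cP|$ if $G$ is acyclic, and in general
\[
|\cP|\le F\le\prod_{v\in\cV}(1+|\cE_v\out|)\le(1+|\cE|/|\cV|)^{|\cV|}.
\]

Let $\tilde\ell_e$ be the perspective of $\ell_e$.
We only need its values $\tilde\ell_e(z,z',\lambda)=\lambda\ell_e(z/\lambda,z'/\lambda)$ for $\lambda>0$, and $\tilde\ell_e(0,0,0)=0$.
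The convex relaxation from~\cite{gcs} reads
\begin{subequations}
\label{eq:relaxation}
\begin{align}
\text{minimize}\quad&\sum_{e\in\cE}\tilde\ell_e(z_e,z_e',y_e)\\
\text{subject to}\quad&y\in\cY,\\
&\sum_{e\in\cE_v\inc}z_e'=\sum_{e\in\cE_v\out}z_e,&&\forall v\ne s,t,\\
&z_e\in y_e\cX_u,\ z_e'\in y_e\cX_v,&&\forall e=(u,v)\in\cE.
\end{align}
\end{subequations}

\begin{theorem}[{\cite[Theorem~5.7]{gcs}}]
\label{th:source}
With the additional constraint $y\in\{0,1\}^\cE$, problem~\eqref{eq:relaxation} has the same optimal value as~\eqref{eq:spp}.
An optimal solution gives one of~\eqref{eq:spp}: take the $s$-$t$ path in the support of $y$, and set $x_u:=z_e$ and $x_v:=z_e'$ for its edges $e=(u,v)$.
\end{theorem}

We look for cheaper substitutes for the constraint $y\in\{0,1\}^\cE$.

\begin{definition}
An \emph{encoding} of $G$ with $d$ integer variables is a convex set $\cM\subseteq\R^\cE\times\R^d$.
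It \emph{admits} a flow $y\in\cY$ if $(y,w)\in\cM$ for some $w\in\Z^d$, which we call a \emph{code} of $y$.
The encoding is
\begin{itemize}
\item \emph{exact} if the admitted flows are precisely those in $\cF$;
\item \emph{valid} if it admits $y^p$ for all $p\in\cP$ and, for all sets $\cX_v$ and lengths $\ell_e$, problem~\eqref{eq:relaxation} restricted to the admitted flows has the optimal value of~\eqref{eq:spp};
\item \emph{linear} if $\cM=\{(y,Wy):y\in\R^\cE\}$ for a matrix $W$.
\end{itemize}
\end{definition}

By Theorem~\ref{th:source}, exact encodings are valid.
Since projections preserve convexity, a general encoding may use any number of auxiliary continuous variables and convex constraints.
The encodings we construct are exact and linear.

\section{Complexity analysis}
\label{sec:lower}

We begin with the limits that any encoding must respect.
The first argument is the midpoint lemma of~\cite{lvz}, together with a one-dimensional GCS that exploits the midpoint.

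\begin{proposition}
\label{prop:parity}
In an exact encoding, distinct elements of $\cF$ have codes that differ modulo two, and hence $d\ge\log F$.
In a valid encoding, the same holds for distinct paths with a common first edge, and hence $d\ge\log(|\cP|/|\cE_s\out|)$.
\end{proposition}

\begin{proof}
If two codes agree modulo two, their midpoint is integer, and the midpoint of the two flows is admitted.
This proves the first claim.

Suppose now that this happens for two paths $p\ne q$ with the same first edge.
Let $e_0=(u,v)$ be the last edge of their common initial segment, and let $e_p\ne e_q$ be the edges by which they leave $v$.
Take all the sets equal to $[-1,1]$.
Give $e_0$, $e_p$, and $e_q$ the lengths $|x_v|$, $|x_v-1|$, and $|x_v+1|$.
Give length zero to the other edges in $\cE_p\cup\cE_q$, and length one to all the rest.
An $s$-$t$ path within $\cE_p\cup\cE_q$ must follow the common segment and then use $e_p$ or $e_q$.
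Thus every path has length at least one.
However, $y:=(y^p+y^q)/2$, $z_{e_p}:=1/2$, and $z_{e_q}:=-1/2$, with all the other variables zero, is feasible for~\eqref{eq:relaxation} and has zero cost.
The encoding is then not valid.
\end{proof}

Linear encodings can need more variables.
Define the Fibonacci numbers $\phi_0:=1$, $\phi_1:=2$, and $\phi_{j+2}:=\phi_{j+1}+\phi_j$.
By induction, $\phi_j\ge((1+\sqrt5)/2)^j$.

\begin{proposition}
\label{prop:sharp}
For every $k\ge1$ there is an acyclic graph with $\phi_k$ paths whose valid linear encodings all have $d\ge k$.
\end{proposition}

\begin{proof}
Take the vertices $s,0,1,\ldots,k+1=t$, the edge $(s,0)$, and all the edges $(i,i+1)$ and $(i,i+2)$.
Let $\xi_i:=y_{(i-1,i+1)}$ for $i=1,\ldots,k$.
The paths correspond to the $\phi_k$ vectors $\xi\in\{0,1\}^k$ without two consecutive ones.
We have $y_{(i,i+1)}=1-\xi_i-\xi_{i+1}$, where $\xi_0:=\xi_{k+1}:=0$.
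Hence $Wy=U\xi+b$ for some $U$ and $b$, which are integer since $\xi=0$ and the unit vectors are paths.
If $d<k$, some nonzero $\eta\in\{0,1\}^k$ has $U\eta=0$ modulo two.
The restrictions of $\eta$ to the odd and to the even positions are distinct paths, and their codes agree modulo two.
This contradicts Proposition~\ref{prop:parity}.
\end{proof}

When $G$ has cycles, $F$ can be much larger than $|\cP|$.
The second bound in Proposition~\ref{prop:parity} is then out of reach of efficient algorithms.
The reduction below uses the same source problem as the hardness proof for long directed paths in~\cite{bhk}.

\begin{proposition}
\label{prop:hard}
Fix $\varepsilon\in(0,1)$.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm produces, for every graph, a valid encoding with $d\le|\cV|^{1-\varepsilon}\log|\cP|$.
The same holds for bounded-error randomized algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
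\end{proposition}

\begin{proof}
Given a directed graph with $N$ vertices and distinct terminals $s_1,t_1,s_2,t_2$, it is NP-complete to decide if there are vertex-disjoint $s_1$-$t_1$ and $s_2$-$t_2$ paths~\cite{fhw}.
Add vertices $s$ and $t$, and edges $(s,s_1)$, $(t_2,t)$, and $(s,t)$.
Connect $t_1$ to $s_2$ through a chain of $k$ diamonds, which has $3k-1$ new vertices and $2^k$ paths.
If the disjoint paths exist, then $|\cP|\ge2^k$, and $d\ge k-1$ by Proposition~\ref{prop:parity}.
Otherwise no $s$-$t$ path enters the chain, and $|\cP|\le(N+1)^N\le2^{N^2}$.
The algorithm then returns $d\le(N+3k+1)^{1-\varepsilon}N^2$, which is less than $k-1$ for a suitable $k$ polynomial in $N$.
So the value of $d$ decides the instance.
\end{proof}

\section{Matching background}
\label{sec:background}

Here we recall two tools that are needed only for graphs with cycles.

\subsection{Residual circulations}
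\label{sec:residual}

Given $y\in\cY$, form a matrix with rows indexed by $\cV-\{t\}$ and columns by $\cV-\{s\}$.
Put $y_{(u,v)}$ in position $(u,v)\in\cE$, the slack $1-\sum_{e\in\cE_v\out}y_e$ in position $(v,v)$ for $v\ne s,t$, and zero elsewhere.
This identifies $\cY$ with the doubly stochastic matrices supported on these positions.
By Birkhoff's theorem, $\cY$ is the convex hull of $\cF$.

Fix one path, and reorder the columns so that its matrix is the identity.
The allowed off-diagonal positions are the arcs of a directed graph $D$, the \emph{residual graph}.
We speak of its nodes and arcs, to distinguish it from $G$.
The off-diagonal entries $f$ determine the matrix, and range over
\[
\cQ:=\Big\{f\in\R_{\ge0}^\cA:\sum_{a\in\cA_u\inc}f_a=\sum_{a\in\cA_u\out}f_a\le1\text{ for all nodes }u\Big\},
\]
where $\cA$ is the arc set.
Every $f\in\cQ$ is a nonnegative combination of cycles, so we delete the arcs that lie on no cycle.

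The map $y\mapsto f$ is an affine bijection from $\cY$ to $\cQ$, and $y$ is integer if and only if $f$ is.
Therefore $\cQ$ is the convex hull of its $F$ integer points.
These are the families of node-disjoint cycles of $D$, including the empty family.

\begin{remark}
\label{rem:signs}
Each flow $y_e$ appears in at most one coordinate of $f$ with coefficient $1$, and in at most one with coefficient $-1$.
For any zero-one matrix $Z$, we thus have $Zf=Wy+b$ with $b$ integer and $W$ having entries in $\{-1,0,1\}$.
\end{remark}

\subsection{Permanents}

If $A$ is the identity plus the adjacency matrix of $D$, its permanent is $\per A=F$.
We will use the zero-one case of an inequality that Gurvits derived from a theorem of Schrijver~\cite{schrijver}.

\begin{theorem}[{\cite[Theorem~1.2]{gs}}]
\label{th:bethe}
Let $A$ be a square zero-one matrix, and let $B$ be doubly stochastic with $B_{ij}=0$ whenever $A_{ij}=0$.
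With the convention $0\ln0=0$,
\[
\ln\per A\ge\sum_{i,j}\big[-B_{ij}\ln B_{ij}+(1-B_{ij})\ln(1-B_{ij})\big].
\]
\end{theorem}

\section{Mixed-integer convex formulation}
\label{sec:micp}

We construct an exact linear encoding, first for acyclic graphs and then in general, and we state the resulting MICP.
The longer proofs are collected in Section~\ref{sec:analysis}.

\subsection{Acyclic graphs}
\label{sec:acyclic}

Let $G$ be acyclic.
Discard the vertices that lie on no $s$-$t$ path, since their edges never carry flow.
We will give each edge an integer \emph{offset} $o_e$, so that the sum of the offsets identifies a path and is computed in binary without carries.
Each digit of this sum is then linear in the flows.

Let $r(a)$ be the number of binary digits of an integer $a\ge0$, with $r(0):=0$.
For $a\ge b\ge0$, define
\[
o(a,b):=\text{the smallest multiple of }2^{r(b)}\text{ greater than }a,\qquad a\oplus b:=o(a,b)+b.
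\]
We assign labels $m_v$ in reverse topological order, starting from $m_t:=0$.
Let $e_i=(u,v_i)$, for $i=1,\ldots,k$, be the edges leaving $u$, with $v_1$ a head of largest label.
Set
\begin{equation}
\label{eq:labels}
o_{e_1}:=0,\quad a_1:=m_{v_1},\qquad
o_{e_i}:=o(a_{i-1},m_{v_i}),\quad a_i:=a_{i-1}\oplus m_{v_i}\quad(i\ge2),
\end{equation}
and $m_u:=a_k$.
Finally, let $d:=r(m_s)$, and let column $e$ of $W$ hold the $d$ binary digits of $o_e\le m_s$.

\begin{proposition}
\label{prop:acyclic}
This matrix $W$ defines an exact encoding, and $Wy\in[0,1]^d$ for all $y\in\cY$.
\end{proposition}

\begin{proof}
We claim that the paths from $u$ to $t$ have distinct offset sums in $[0,m_u]$, and that no two offsets along one of them have a one in the same binary position.
This is clear for $u=t$.
Assume it for $v_1,\ldots,v_k$.
The paths starting with $e_i$ have distinct sums in $[o_{e_i},a_i]$, and these intervals are disjoint.
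Moreover, $o_{e_i}$ is a multiple of $2^{r(m_{v_i})}$, while all later offsets are smaller than this power.
The claim follows.

The vectors $Wy^p$, for $p\in\cP$, are therefore distinct vertices of $[0,1]^d$.
Any $y\in\cY$ is a convex combination of the vectors $y^p$, so $Wy$ lies in this cube.
If $Wy$ is integer, it is a vertex of the cube, and all the paths in the combination have code $Wy$.
Only one path does.
\end{proof}

Rounding the offsets up leaves some codes unused.
The next result, proved in Section~\ref{sec:fibonacci}, bounds this loss.

\begin{proposition}
\label{prop:fibonacci}
The number $d=r(m_s)$ satisfies $\phi_d\le|\cP|$.
\end{proposition}

\subsection{Graphs with cycles}
\label{sec:cyclic}

Without a topological order we cannot number the flows recursively.
Instead, we assign to each arc of the residual graph a weight $c_a$, to be read as the number of bits spent on choosing it.
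We require Kraft's inequality
\begin{equation}
\label{eq:kraft}
\sum_{a\in\cA_u\out}2^{-c_a}\le1\qquad\text{for all nodes }u,
\end{equation}
which implies $c\ge0$.
An arc is \emph{long} if $c_a\ge1$, and \emph{short} otherwise.
At most one short arc leaves each node.
If $D$ has no cycles, then $\cY$ is a point and we take $d=0$.
So we assume $F\ge2$.

\begin{lemma}
\label{lem:weights}
In polynomial time we can compute rational weights $c$ satisfying~\eqref{eq:kraft}, and a positive integer $L\le6\log F$, such that
\begin{equation}
\label{eq:budget}
\text{every cycle has a long arc,}\qquad c^\top f\le L\quad\forall f\in\cQ.
\end{equation}
\end{lemma}

The proof is in Section~\ref{sec:weights}.
Given $c$ and $L$, we draw three zero-one matrices with columns indexed by $\cA$, and with all entries independent.
\begin{itemize}
\item The matrix $Z_1$ has $28L$ rows. An entry in column $a$ is zero with probability $2^{-2c_a/(7L)}$.
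\item The matrices $Z_2$ and $Z_3$ have $190L$ rows each. Their entries are uniform in the columns of long arcs, and zero in the columns of short arcs.
\end{itemize}
Let $Z$ be the matrix with these $408L$ rows.
The integrality of $Z_1f$ will confine $f$ to $O(L)$ long arcs.
The other two blocks will make $f$ integer on those arcs.

\begin{proposition}
\label{prop:random}
Let $c$ and an integer $L\ge1$ satisfy~\eqref{eq:kraft} and~\eqref{eq:budget}.
With probability at least $1-\frac582^{-L}$, every $f\in\cQ$ such that $Zf$ is integer is itself integer.
\end{proposition}

This is proved in Section~\ref{sec:random}.

\subsection{The reduced program}

Our MICP treats the flows as continuous variables:
\begin{subequations}
\label{eq:micp}
\begin{align}
\text{minimize}\quad&\sum_{e\in\cE}\tilde\ell_e(z_e,z_e',y_e)\\
\text{subject to}\quad&\text{constraints of problem~\eqref{eq:relaxation}},\\
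&w=Wy,\quad w\in\Z^d.
\end{align}
\end{subequations}

\begin{theorem}
\label{th:main}
For every graph $G$ there is a matrix $W\in\{-1,0,1\}^{d\times\cE}$, with $d=O(\log F)$, such that
\begin{equation}
\label{eq:exact}
\{y\in\cY:Wy\in\Z^d\}=\cF.
\end{equation}
For all sets $\cX_v$ and lengths $\ell_e$, the MICP~\eqref{eq:micp} then has the optimal value of~\eqref{eq:spp}, solutions are recovered as in Theorem~\ref{th:source}, and the convex relaxation is~\eqref{eq:relaxation}.
No exact encoding of $G$ has fewer than $\log F$ integer variables.
In addition:
\begin{enumerate}
\item[(a)] If $G$ is acyclic, then $W$ and $w$ can be taken binary, with $\phi_d\le|\cP|$ and hence $d\le1.45\log|\cP|$.
The matrix is computed with $O(|\cE|)$ arithmetic operations.
\item[(b)] For any $G$ and $\delta\in(0,1/2]$, a randomized algorithm, polynomial in the size of $G$ and in $\log(1/\delta)$, returns a matrix with $O(\log(F/\delta))$ rows that satisfies~\eqref{eq:exact} with probability at least $1-\delta$.
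\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:weights}, Proposition~\ref{prop:random}, and Remark~\ref{rem:signs} give~\eqref{eq:exact} with $d=408L\le2448\log F$.
By~\eqref{eq:exact}, the feasible points $(y,z,z')$ of~\eqref{eq:micp} are those of the MICP in Theorem~\ref{th:source}.
If $w$ is allowed to be real, the equality $w=Wy$ imposes nothing on $y$, and we recover~\eqref{eq:relaxation}.
The lower bound is Proposition~\ref{prop:parity}, and (a) follows from Propositions~\ref{prop:acyclic} and~\ref{prop:fibonacci}.
For (b), increase $L$ to $\lceil\log(1/\delta)\rceil$ if it is smaller, which preserves~\eqref{eq:budget}.
Polynomially many random bits suffice to sample $Z$ within total variation distance $\frac382^{-L}$.
\end{proof}

\begin{remark}
Condition~\eqref{eq:exact} involves the flows alone.
The same matrix $W$ can thus be used in any strengthening of~\eqref{eq:relaxation}, with no loss in the relaxation.
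\end{remark}

\begin{remark}
The matrix in (b) is always integer, so no binary flow is ever excluded.
Whenever~\eqref{eq:micp} returns a binary $y$, the solution is certified to be optimal.
\end{remark}

\section{Alternative formulations}
\label{sec:alternative}

The direct use of a logarithmic formulation~\cite{vn} encodes the edge leaving each vertex separately.
This takes at least $\sum_{v}\lceil\log|\cE_v\out|\rceil$ binary variables, where the sum is over the vertices with outgoing edges.
On the grid with $k\times k$ cells this number is $k^2$, while Theorem~\ref{th:main} needs at most $2.9k$.

Another option is to take a Boolean circuit that maps $\{0,1\}^d$ onto $\cF$, and to express its gates by linear inequalities, as in~\cite{valiant}.
For acyclic graphs, a circuit that inverts the numbering of~\cite{bl} gives $d=\lceil\log|\cP|\rceil$.
For general graphs, one could start from compression schemes based on approximate counting~\cite{tvz}.
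This route adds a continuous variable and several constraints for every gate, whereas~\eqref{eq:micp} adds only $d$ equalities.

Finally, the integer variables in Theorem~\ref{th:main} are not binary when $G$ has cycles.
For linear encodings, insisting on binary values can have an exponential cost.

\begin{proposition}
\label{prop:binary}
For every $N\ge4$ there is a graph with $\log F=O(\log N)$ on which every valid linear encoding that gives binary codes to all the paths has $d\ge N-1$.
\end{proposition}

\begin{proof}
Take vertices $s$, $b$, $t$, and $u_i,v_i,u_i'$ for $i=1,\ldots,N$.
For all $i$ and $j$, take the edges $(s,u_i)$, $(b,u_i)$, $(u_i,v_j)$, $(v_j,u_i')$, $(u_i',b)$, and $(u_i',t)$.
Every cycle contains $b$, so a binary flow has at most eight edges and $\log F=O(\log N)$.

Fix a row of $W$, and let $\gamma_i(j)$ be the sum of its entries on $(u_i,v_j)$ and $(v_j,u_i')$.
Say that the row \emph{splits} $i$ if $\gamma_i$ is not constant on any set of $N-1$ indices.
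Suppose that it splits two indices $i\ne k$.
The paths $(s,u_i,v_j,u_i',b,u_k,v_l,u_k',t)$ show that $\gamma_i(j)+\gamma_k(l)$ takes at most two values over the pairs $j\ne l$.
Any three indices $j$ are avoided by some $l$, so $\gamma_i$ takes at most two values.
As the row splits $i$, it takes exactly two, each at least twice.
The same holds for $\gamma_k$.
All four pairs of values then occur with $j\ne l$, and they give at least three sums, a contradiction.

Each row thus splits at most one index.
If $d\le N-2$, some $i$ is split by no row.
After we discard one index $j$ per row, two indices remain on which $\gamma_i$ agrees for every row.
The two corresponding paths $(s,u_i,v_j,u_i',t)$ have the same code, contrary to Proposition~\ref{prop:parity}.
\end{proof}

\section{Analysis of the encodings}
\label{sec:analysis}

We now prove the three statements left open in Section~\ref{sec:micp}.

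\subsection{The Fibonacci bound}
\label{sec:fibonacci}

For an integer $x\ge0$, let $h(x)$ be the minimum of $\sum_i\phi_{j_i}$ over the finite lists of exponents $j_i\ge0$ with $\sum_i2^{j_i}\ge x$.
This function is nondecreasing, and
\begin{equation}
\label{eq:h1}
h(0)=0,\qquad h(x+2^j)\le h(x)+\phi_j.
\end{equation}
Since $\phi_{j+1}\le2\phi_j$, the minimum is attained by a list of distinct exponents.
To reach $2^j$, such a list needs an exponent at least $j$.
To reach $3\cdot2^j$, it needs an exponent at least $j+2$, or both $j$ and $j+1$.
Hence
\begin{equation}
\label{eq:h2}
h(2^j)=\phi_j,\qquad h(3\cdot2^j)\ge\phi_{j+2}.
\end{equation}

Call a pair $(a,P)$ of nonnegative integers \emph{good} if
\[
P+h(2^{r(a)}-a)\ge\phi_{r(a)+1}.
\]
We think of $a$ as a label and of $P$ as the number of paths it accounts for.
A good pair has $P\ge\phi_{r(a)}$.
Indeed, this is immediate for $a=0$, and otherwise $2^{r(a)}-a\le2^{r(a)-1}$ gives $P\ge\phi_{r(a)+1}-\phi_{r(a)-1}$.

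\begin{lemma}
\label{lem:good}
If $(a,P)$ and $(b,P')$ are good and $a\ge b$, then $(a\oplus b,P+P')$ is good.
\end{lemma}

\begin{proof}
Write $r:=r(a)$, $\beta:=r(b)\le r$, and $o:=o(a,b)$.
Note that $o\le2^r$ and $o-a\le2^\beta$.
We first show that, for every positive multiple $X$ of $2^\beta$,
\begin{equation}
\label{eq:star}
P'+h(X-b)\ge\min\{\phi_\beta+h(X),\ \phi_{\beta+1}+h(X-2^\beta)\}.
\end{equation}
Take an optimal list for $X-b$ with distinct exponents.
The exponents below $\beta$ contribute less than $2^\beta$.
The others contribute a multiple $T$ of $2^\beta$, and since $b<2^\beta$ we have $T\ge X-2^\beta$.
If $T\ge X$, then $h(X-b)\ge h(X)$, and we use $P'\ge\phi_\beta$.
If $T=X-2^\beta$, then $h(X-b)\ge h(X-2^\beta)+h(2^\beta-b)$, and we use that $(b,P')$ is good.
This proves~\eqref{eq:star}.

Suppose that $o<2^r$, so that $r(a\oplus b)=r$.
Let $X:=2^r-o$.
By~\eqref{eq:h1}, both terms in the minimum are at least $h(X+2^\beta)\ge h(2^r-a)$.
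Thus $P+P'+h(X-b)\ge P+h(2^r-a)\ge\phi_{r+1}$, as required.

Suppose instead that $o=2^r$.
Then $r(a\oplus b)=r+1$, and we must show
\[
P+P'+h(2^r-b)\ge\phi_{r+2}.
\]
If $\beta=r$, this follows from $P\ge\phi_r$ and the goodness of $(b,P')$.
If $\beta<r$, then $2^r-a\le2^\beta$ gives $P\ge\phi_{r+1}-\phi_\beta$.
It is then enough to check that, for $X:=2^r$, both terms in the minimum in~\eqref{eq:star} are at least $\phi_r+\phi_\beta$.
The first equals this number, and so does the second if $\beta=r-1$.
If $\beta\le r-2$, the second is at least $\phi_{\beta+1}+h(3\cdot2^{r-2})\ge\phi_\beta+\phi_r$ by~\eqref{eq:h2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fibonacci}]
Let $P_v$ count the paths from $v$ to $t$.
The pair $(m_t,P_t)=(0,1)$ is good.
Since $P_u=\sum_iP_{v_i}$ in the notation of~\eqref{eq:labels}, Lemma~\ref{lem:good} and induction show that every pair $(m_u,P_u)$ is good.
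Therefore $|\cP|=P_s\ge\phi_{r(m_s)}$.
\end{proof}

\subsection{Arc weights}
\label{sec:weights}

The best weights solve a minimax problem, whose value is an entropy.
Theorem~\ref{th:bethe} bounds this entropy in terms of $F$.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Fix $f\in\cQ$, and let $f_u:=\sum_{a\in\cA_u\out}f_a$.
For the nodes with $f_u>0$, define $\rho_a:=f_a/f_u$ for $a\in\cA_u\out$, and $H_u:=-\sum_{a\in\cA_u\out}\rho_a\ln\rho_a$.
Let $H_u:=0$ for the other nodes.
We claim that
\begin{equation}
\label{eq:entropy}
(1-\ln2)\sum_uf_uH_u\le\ln F.
\end{equation}
Apply Theorem~\ref{th:bethe} to the matrix $B$ with entries $f_a/2$ on the arcs and $1-f_u/2$ on the diagonal.
A row with $f_u=0$ contributes zero.
For any other row, let $\theta:=f_u/2\le1/2$ and
\[
\psi(x):=(1-x)\ln(1-x)=-x+\sum_{k\ge2}\frac{x^k}{k(k-1)}.
\]
With sums over $a\in\cA_u\out$, this row contributes
\[
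\theta H_u+\sum_a\psi(\theta\rho_a)-\psi(\theta)
=\theta H_u-\sum_{k\ge2}\frac{\theta^k}{k(k-1)}\sum_a\rho_a(1-\rho_a^{k-1}).
\]
Since $1-\rho^{k-1}\le-(k-1)\ln\rho$, the inner sum is at most $(k-1)H_u$.
The contribution is thus at least
\[
\theta H_u\Big(1-\sum_{k\ge2}\frac{2^{1-k}}k\Big)=(1-\ln2)f_uH_u,
\]
which proves~\eqref{eq:entropy}.

Let $\Lambda(c):=\max_{f\in\cQ}c^\top f$.
The weights satisfying~\eqref{eq:kraft} form a convex set, and $\cQ$ is convex and compact.
By the minimax theorem, $\inf_c\Lambda(c)=\max_f\inf_cc^\top f$.
For fixed $f$, letting $2^{-c_a}$ tend to $\rho_a$ shows that $\inf_cc^\top f\le\sum_uf_uH_u/\ln2$.
Therefore
\[
\inf_c\Lambda(c)\le\frac{\log F}{1-\ln2}<3.3\log F.
\]

To compute the weights, let $m:=|\cA|\ge\log F$.
Every arc lies on a cycle, so $c_a\le\Lambda(c)$ and we may restrict $c$ to $[0,4m]^\cA$.
The resulting convex body contains $[m,4m]^\cA$.
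The function $\Lambda$ is convex, is $1$-Lipschitz in the $1$-norm, and is evaluated by linear programming.
The ellipsoid method~\cite{gls} thus finds in polynomial time a rational feasible $c$ with value within $1/2$ of the infimum.
(A slightly infeasible output is repaired by slightly increasing all its entries.)
As $\log F\ge1$, we get $\Lambda(c)\le4\log F$.

At most one short arc leaves each node, so the cycles made only of short arcs are node-disjoint.
Each subfamily of them is an integer point of $\cQ$, hence there are at most $\log F$ such cycles.
In each, raise the weight of one arc to one.
This preserves~\eqref{eq:kraft} and increases $\Lambda(c)$ by at most $\log F$.
The integer $L:=\lceil\Lambda(c)\rceil$ then satisfies $1\le L\le6\log F$.
\end{proof}

The weights also give us a small set of nodes that meets all the cycles.
This set is used only in the analysis.

\begin{lemma}
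\label{lem:feedback}
Under~\eqref{eq:kraft} and~\eqref{eq:budget}, we have $F\le2^{3L}$, and some set $R$ of at most $2L$ nodes meets every cycle of $D$.
\end{lemma}

\begin{proof}
Write $c(C)\ge1$ for the weight of a cycle $C$.
Consider the random walk that takes an outgoing arc $a$ with probability $2^{-c_a}$, and stops with the remaining probability.
Started at $u$, it begins by tracing a given cycle $C$ through $u$ with probability $2^{-c(C)}$.
These events are disjoint, so $\sum_{C\ni u}2^{-c(C)}\le1$.
Sending $2^{-c(C)}$ units around every cycle thus gives a point of $\cQ$, and
\begin{equation}
\label{eq:cycles}
\sum_C2^{-c(C)}\le\sum_C2^{-c(C)}c(C)\le L.
\end{equation}
Each family of disjoint cycles has weight at most $L$.
Hence $2^{-L}F\le\prod_C(1+2^{-c(C)})\le\exp(L)$, and $F\le2^{3L}$.

By~\eqref{eq:budget}, the maximum of $\sum_Cc(C)\mu_C$ over $\mu\ge0$ with $\sum_{C\ni u}\mu_C\le1$ for all $u$ is at most $L$.
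Linear-programming duality gives $\lambda\ge0$ with $\sum_u\lambda_u\le L$ and $\sum_{u\in C}\lambda_u\ge c(C)$ for all $C$.
Select each node independently with probability $1-2^{-\lambda_u}\le\lambda_u$.
A cycle $C$ is missed with probability at most $2^{-c(C)}$.
Add one node from each missed cycle.
By~\eqref{eq:cycles}, the expected size of the resulting set is at most $2L$.
\end{proof}

\subsection{Exactness of the random encoding}
\label{sec:random}

We analyze the block $Z_1$ first, and then the blocks $Z_2$ and $Z_3$.

\begin{lemma}
\label{lem:list}
With probability at least $1-2\cdot2^{-3L}$, the matrix $Z_1$ has the following property.
There are at most $2^{28L}$ sets of at most $33L$ long arcs each such that, if $f\in\cQ$ and $Z_1f$ is integer, one of these sets contains all the long arcs in the support of $f$.
\end{lemma}

\begin{proof}
For $f\in\cQ$, let $\sigma(f)$ be the sum of the entries of $Z_1f$.
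If $f$ is integer, this is a sum of independent zero-one variables, with mean at most
\[
28L\sum_af_a\frac{2c_a\ln2}{7L}\le8L\ln2.
\]
Thus $\mathbb E\,2^{\sigma(f)}\le\exp(\mathbb E\,\sigma(f))\le2^{8L}$, and $\sigma(f)>14L$ has probability at most $2^{-6L}$.
There are at most $2^{3L}$ integer points, and $\sigma$ is linear.
Except with probability $2^{-3L}$, we therefore have
\begin{equation}
\label{eq:mass}
\sigma(f)\le14L\qquad\forall f\in\cQ.
\end{equation}

Fix the set $R$ from Lemma~\ref{lem:feedback}, and a set $I$ of $14L$ rows.
Say that an arc \emph{survives} if its column of $Z_1$ is zero in these rows.
Arcs survive independently, with probabilities $\pi_a^4$, where $\pi_a:=2^{-c_a}$.
Let $S_I$ be the set of surviving long arcs whose tail is reachable from $R$ along surviving arcs.
We claim that $\mathbb E\,2^{|S_I|}\le2^{|R|}$.

To see this, explore the graph, starting with the nodes of $R$ active.
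At each step, deactivate one active node $u$, reveal which arcs leaving $u$ survive, and activate those of their heads that have never been active.
Let $X$ be the number of active nodes plus the number of surviving long arcs revealed so far.
It starts at $|R|$ and ends at $|S_I|$.
In one step, $X$ loses one, and gains at most one per surviving short arc and two per surviving long arc.
Given the past, the expected factor by which $2^X$ changes is at most
\[
\frac12\prod_{a\in\cA_u\out\text{ short}}(1+\pi_a^4)\prod_{a\in\cA_u\out\text{ long}}(1+3\pi_a^4)
\le\frac12\prod_{a\in\cA_u\out}(1+\pi_a^2)
\le\frac12\prod_{a\in\cA_u\out}2^{\pi_a}\le1.
\]
The first inequality uses $\pi_a\le1/2$ for long arcs.
The second holds because $2^\pi-1-\pi^2$ is concave on $[0,1]$ and vanishes at both ends.
The third is~\eqref{eq:kraft}.
The number of steps is bounded, so the claim follows.

By Markov's inequality, $|S_I|>33L$ has probability at most $2^{-31L}$.
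There are at most $2^{28L}$ sets $I$.
Except with probability $2^{-3L}$, all the sets $S_I$ thus have at most $33L$ arcs.

Assume this and~\eqref{eq:mass}, and let $f\in\cQ$ have $Z_1f$ integer.
The $28L$ entries of this vector are nonnegative integers with sum at most $14L$, so they vanish on some set $I$ of $14L$ rows.
All the arcs in the support of $f$ survive for this $I$.
Each of them lies on a cycle within the support, and this cycle meets $R$.
Hence the long ones belong to $S_I$.
\end{proof}

\begin{lemma}
\label{lem:lattice}
Fix a set $S$ of $k\le33L$ long arcs, and let $U_2$ and $U_3$ be the corresponding column submatrices of $Z_2$ and $Z_3$.
With probability at least $1-2^{-32L}$, every $x\in\R^S$ such that $U_2x$ and $U_3x$ are integer is itself integer.
\end{lemma}

\begin{proof}
We may assume $k\ge1$.
Fix a prime $q$.
A proper subspace of $\mathbb F_q^k$ contains at most half of the zero-one vectors.
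Indeed, some nonzero linear function vanishes on it, and flipping a coordinate with nonzero coefficient changes the value of this function.

Reveal the rows of $U_2$ one by one, and let $\kappa$ be $k$ minus the current rank modulo $q$.
While $\kappa>0$, each row decreases it with probability at least $1/2$.
The variable equal to $2^\kappa$ if $\kappa>0$, and to zero otherwise, thus shrinks in expectation by a factor of at most $3/4$ per row.
Since $(3/4)^5<1/4$, the probability that $U_2$ has rank less than $k$ modulo $q$ is at most
\[
2^k(3/4)^{190L}\le2^{33L-76L}=2^{-43L}.
\]
The same bound holds for $U_3$.

Taking $q=2$, we see that $U_2$ has a nonzero $k\times k$ minor $\Delta$, except with probability $2^{-43L}$.
As $|\Delta|\le k!\le2^{k^2}$, it has at most $k^2$ prime divisors.
Condition on $U_2$, and apply the bound to $U_3$ for each of these primes.
Overall, except with probability $(1+k^2)2^{-43L}\le2^{-32L}$, the $k\times k$ minors of $U_2$ and $U_3$ have greatest common divisor one.
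If $U_2x$ and $U_3x$ are integer, Cramer's rule shows that the product of $x$ with any of these minors is integer.
Some integer combination of the minors equals one, so $x$ is integer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Condition on a matrix $Z_1$ as in Lemma~\ref{lem:list}, and apply Lemma~\ref{lem:lattice} to each of its sets.
The total failure probability is at most $2\cdot2^{-3L}+2^{-4L}\le\frac582^{-L}$.
Outside this event, let $f\in\cQ$ have $Zf$ integer, and let $S$ be a set from Lemma~\ref{lem:list} that contains the long arcs in its support.
The columns of $Z_2$ and $Z_3$ for short arcs are zero, so Lemma~\ref{lem:lattice} applies to the restriction of $f$ to $S$.
Thus $f$ is integer on all the long arcs.

By~\eqref{eq:budget}, the short arcs form an acyclic graph.
Go through the nodes in a topological order of this graph.
The short arc leaving $u$, if there is one, carries the flow into $u$ minus the flow on the long arcs leaving $u$.
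By induction, all these terms are integer.
\end{proof}

\section{Control applications}

We apply the acyclic construction to the two control problems of~\cite[Section~8]{gcs}.
On these regular graphs it reduces to simple codes, which could also be written by hand.

\subsection{Minimum-time control}

For a maximum horizon $T$, the graph is a chain of $T$ vertices, each also joined to the target.
It has $2T-1$ edges and $T$ paths.
Since $a\oplus0=a+1$, the source has label $T-1$.
We obtain $\lceil\log T\rceil$ binary variables, which is the minimum for an exact encoding.

\subsection{Control of hybrid systems}

A piecewise-affine system with $N$ modes and horizon $T$ gives $T$ layers of $N$ vertices, with all the edges between consecutive layers.
There are $(T-1)N^2+2N$ edges and $N^T$ paths.
Each of the $T$ choices among $N$ edges adds $\lceil\log N\rceil$ digits to the labels, so $d=T\lceil\log N\rceil$.
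The instance in~\cite[Section~9.3]{gcs} has $N=7$ and $T=30$.
Its $1435$ binary variables are reduced to $90$, with the same convex relaxation.
By Proposition~\ref{prop:parity}, an exact encoding needs at least $85$ integer variables, and a valid one at least $82$.

\section{Conclusions}

We have shown that the integrality constraints in the MICP of~\cite{gcs} can be reduced, on every graph, to within a constant factor of the fewest that describe the same flows.
For acyclic graphs the worst case over linear encodings is determined exactly.

These results concern the number of integer variables, and we make no claim about solver times.
The matrix $W$ can be dense, and the constant for graphs with cycles is large and has not been optimized.
It remains open whether that construction can be derandomized, and whether valid encodings of polynomial size with $O(\log|\cP|)$ integer variables always exist, although by Proposition~\ref{prop:hard} they would be hard to find.

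\end{document}
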